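# Minimax rates for calibrated sensitivity bounds under weak measured confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated sensitivity model bounds unmeasured confounding by a multiple of measured confounding, so its bounds on a causal effect inherit the difficulty of estimating measured confounding. We determine this difficulty for the $L_2$ outcome model of McClean, Branson and Kennedy (2024). We assume bounded outcomes, positivity, and a common known Hölder smoothness for the covariate density, propensity score and outcome regressions. Up to constants, we find the minimax rate for the bounds at every level of measured confounding from zero to a small constant. Calibration does not affect the rate when measured confounding is bounded away from zero. Without such a restriction, root-$n$ estimation is impossible at every smoothness. Between these extremes the rate can pass through five phases, two of which a delta-method calculation misses. One estimator attains the rate at all levels simultaneously, and it yields uniformly valid confidence intervals of optimal order.

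## 1 Introduction

Observational studies of a treatment effect are vulnerable to confounders that were not recorded. A sensitivity analysis assumes that some measure $U$ of their influence satisfies $U\le\gamma$, and reports the implied bounds on the effect. Because $\gamma$ has no natural scale, it is often compared with the influence of recorded covariates (Cinelli and Hazlett, 2020; Chernozhukov et al., 2022). McClean, Branson and Kennedy (2024), hereafter MBK, make this comparison part of the model by assuming
$$U\le \Gamma M,$$
where the measured confounding $M$ is an unknown functional of the observed distribution.

In their *outcome model*, $M$ is the $L_2$ size of the bias that appears in an outcome regression when some covariates are left out. MBK give a root-$n$ estimator of the resulting bounds. It requires $M$ to be fixed and non-zero, and the propensity score to be estimated faster than $n^{-1/4}$. For an $s$-smooth function of $d$ covariates, the latter can be guaranteed only if $s>d/2$ (Stone, 1982). They give no lower bound.

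The first requirement deserves attention. A study looks most robust when the estimate of $M$ is small, which is where an approximation with fixed $M>0$ is least credible. We therefore ask how well the bounds can be estimated at each level of measured confounding. We work in a Hölder model in which the covariate density and both nuisance functions are $s$-smooth, and at most $k$ covariates are retained by any benchmark, with $1\le k<d$.

First, we prove a minimax lower bound for every level $m$ of measured confounding up to a small constant. At $m=0$ it has order
$$n^{-2s/(4s+k)}\vee n^{-8s/(8s+2d+k)}.$$
At intermediate levels a further, third-order term can dominate.

Second, we construct an estimator that matches the lower bound, with no logarithmic loss and without knowing $m$. It follows that root-$n$ estimation over $\{M\ge m_n\}$ is possible exactly when
$$s\ge d/4\qquad\text{and}\qquad m_n\gtrsim n^{-(4s-k)/(8s+2k)}.$$
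Thus both of MBK's requirements can be weakened to these thresholds, and no further.

Third, we give confidence intervals that are valid over the whole model, including $M=0$, and whose excess length adapts to measured confounding at the optimal rate.

### 1.1 Structure of the paper

Section 2 defines the model and reviews earlier work. Section 3 states the lower bound, and Section 4 treats estimation and inference. Section 5 works through an example, and Section 6 discusses scope. All proofs are in the supplementary materials.

## 2 Setup and background

### 2.1 Notation

We write $\mathbb P_n$ for a sample average, $\|\cdot\|_2$ for the $L_2(P)$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product. For $S\subseteq[d]$, the vector $X_{-S}$ omits the coordinates in $S$.

The $s$-Hölder norm of a function is the largest of the sup norms of its derivatives of order below $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of its derivatives of order $\lceil s\rceil-1$. Constants in $\lesssim$ and $\asymp$ depend only on $(s,d,\mathcal S,\varepsilon,H,\Gamma)$, defined below, and on a confidence level when there is one.

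### 2.2 Data, assumptions, and the outcome model

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$, with $X\in[0,1]^d$ and $A\in\{0,1\}$. Let $f$ be the density of $X$, $\pi_a(x)=P(A=a\mid X=x)$, and $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$. Fix $s>0$, $0<\varepsilon\le1/4$ and $H\ge2$.

**Assumption 1.** *Boundedness and positivity:* $|Y|\le1$, $f\ge\varepsilon$, and $\varepsilon\le\pi_1\le1-\varepsilon$.

**Assumption 2.** *Smoothness:* $f,\pi_1,\mu_0,\mu_1$ have $s$-Hölder norm at most $H$.

Let $\mathcal H$ be the set of distributions satisfying both assumptions. Fix a collection $\mathcal S$ of non-empty subsets of $[d]$, and put
$$k=d-\min_{S\in\mathcal S}|S|.$$
We assume throughout that $k\ge1$. With $\mu_a(X_{-S})=\mathbb E(Y\mid A=a,X_{-S})$, define
$$\delta_{a,S}=\mu_a(X_{-S})-\mathbb E\{\mu_a(X)\mid A=1-a,X_{-S}\},\qquad M_a^2=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\|\delta_{a,S}\|_2^2.$$
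For fixed $\Gamma>0$, the bounds on the average treatment effect in MBK's Proposition 1 are
$$\mathcal U=\psi+\Gamma\sum_{a=0}^1\|\pi_{1-a}\|_2M_a,\qquad \mathcal L=\psi-\Gamma\sum_{a=0}^1\|\pi_{1-a}\|_2M_a,\tag{1}$$
where $\psi=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. These are our estimands. We call $M(P)=M_0\wedge M_1$ the level of measured confounding.

### 2.3 Minimax functional estimation

The rate $n^{-1/2}\vee n^{-4s/(4s+d)}$ is classical for smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and for functionals such as $\psi$ (Robins et al., 2008, 2009). The rate $n^{-2s/(4s+k)}$ is classical for testing whether a $k$-variate signal vanishes, and for estimating its $L_2$ norm (Ingster and Suslina, 2003; Lepski et al., 1999).

Measured confounding combines the two problems. It is the norm of a $k$-variate function whose values are themselves nonlinear functionals of $d$-variate nuisance functions. The closest causal results that we know concern estimation of a conditional effect function, either pointwise (Kennedy et al., 2024; Hou and Li, 2026) or globally (Liu and Neykov, 2026). They do not give the rate for its norm. Jin and Syrgkanis (2025) prove lower bounds for general linear functionals, under black-box error bounds in place of smoothness.

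Our proofs use three existing ideas:

- Perturbing two nuisance functions with shared random signs comes from Robins et al. (2009).
- Bounding statistical information by a percolation probability is due to Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), who studied reconstruction on graphs.
- Discarding high-variance terms of a multiresolution expansion follows Kerkyacharian and Picard (1996) and Robins et al. (2008).

## 3 A lower bound at each level of measured confounding

Define
$$\rho=n^{-1/2}\vee n^{-\frac{4s}{4s+d}},\qquad r=n^{-\frac{2s}{4s+k}}\vee n^{-\frac{8s}{8s+2d+k}},$$
$$\kappa(m)=\min\Big\{n^{-\frac{9s}{6s+d+k}},\ m\,(m^2n^3)^{-\frac{2s}{4s+d+k}}\Big\},$$
and
$$R_n(m)=\rho+\frac{r^2+\kappa(m)}{m}\quad(m\ge r),\qquad R_n(m)=R_n(r)\quad(0\le m<r).\tag{2}$$

**Theorem 1 (Lower bound).** *There are constants $c,m_0>0$ such that, for all $n\ge1$ and $m\in[0,m_0]$,*
$$\inf_{\widehat{\mathcal U}}\ \sup_{P\in\mathcal H:\,M(P)=m}\mathbb E_P|\widehat{\mathcal U}-\mathcal U|\ \ge\ c\,R_n(m).$$
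*The same holds for $\mathcal L$. Both statements remain true if $X$ is known to be uniform and $Y\in\{-1,1\}$.*

The term $\rho$ is the cost of estimating $\psi$. The other terms arise because confounding within a stratum of $X_{-S}$ can be of two kinds. In the *direct* kind, the omitted covariates have a visible effect on treatment and a faint effect on the outcome. Each observation then carries a little information about the direction of the bias. In the *hidden* kind, both effects oscillate rapidly, and only pairs of nearby observations carry information.

Suppose that each stratum has two sources of confounding. Then $M_a$ depends on whether they reinforce or cancel each other. Evidence about this requires two observations if both sources are direct, three if one is hidden, and four if both are hidden. These cases give the first exponent in $r$, the term $\kappa(m)$, and the second exponent in $r$, respectively.

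## 4 Estimation and inference

### 4.1 An adaptive estimator

**Theorem 2 (Upper bound).** *There are estimators $\widehat{\mathcal L},\widehat{\mathcal U}$, which use $(s,\varepsilon,H)$ but neither $f$ nor $M(P)$, such that for all $n\ge1$ and $P\in\mathcal H$,*
$$\mathbb E_P|\widehat{\mathcal L}-\mathcal L|+\mathbb E_P|\widehat{\mathcal U}-\mathcal U|\ \lesssim\ R_n\{M(P)\}.$$

The estimator expands a density-weighted version of $\delta_{a,S}$ over two resolutions: that of the strata and that of the nuisance functions. It estimates the squared norm by inner products of terms computed on separate samples. The choice of terms is tuned by a preliminary estimate of $M_a$.

Since $R_n$ is non-increasing, Theorems 1 and 2 determine the minimax risk over $\mathcal H(m)=\{P\in\mathcal H:M(P)\ge m\}$.

**Corollary 1.** *For $m\in[0,m_0]$, the minimax risk for $\mathcal U$ over $\mathcal H(m)$ has order $R_n(m)$. In particular:*

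1. *For fixed $m>0$, it has order $\rho$, with constants depending on $m$.*
2. *For $m\le r$, it has order $r$, which is polynomially larger than $\rho$.*
3. *Along a sequence $m_n\le m_0$, it is $O(n^{-1/2})$ if and only if $s\ge d/4$ and $m_n\ge c'n^{-(4s-k)/(8s+2k)}$ for some $c'>0$ and all large $n$.*

An uncalibrated bound, with a fixed $\gamma$ in place of $\Gamma M_a$ in (1), can be estimated at rate $\rho$ throughout $\mathcal H$ (Appendix C.3). The second summand in (2) is therefore the price of calibration.

### 4.2 Inference

**Corollary 2.** *Let $0<\alpha\le1/4$. There are statistics $LB$ and $UB$ such that, for all $n\ge1$ and $P\in\mathcal H$,*
$$\mathbb P_P(LB\le\mathcal L,\ \mathcal U\le UB)\ge1-\alpha,\qquad \mathbb E_P|LB-\mathcal L|+\mathbb E_P|UB-\mathcal U|\lesssim R_n\{M(P)\}.$$
*Conversely, let $m\le m_0$. Any upper limit $UB$ for $\mathcal U$ with coverage $1-\alpha$ throughout $\mathcal H(m)$ satisfies*
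$$\sup_{P\in\mathcal H(m)}\mathbb E_P(UB-\mathcal U)_+\gtrsim R_n(m).$$

The interval $[LB,UB]$ covers the average treatment effect with probability at least $1-\alpha$ whenever the effect lies in $[\mathcal L,\mathcal U]$. Validity at zero measured confounding costs only a constant factor when measured confounding is in fact large.

## 5 Illustration

Take $d=20$, $s=1$ and $k=12$, so that a group of eight covariates is left out. If $m=n^{-z}$, the minimax risk has order $n^{-\omega}$, with $\omega$ as follows.

| Range of $z$ | $\omega$ | Dominant term |
|---|---|---|
| $(0,\ 4/57]$ | $1/6$ | $\rho$ |
| $[4/57,\ 3/38]$ | $9/38-z$ | first branch of $\kappa(m)/m$ |
| $[3/38,\ 3/32]$ | $(3-2z)/18$ | second branch of $\kappa(m)/m$ |
| $[3/32,\ 1/8]$ | $1/4-z$ | $r^2/m$ |
| $[1/8,\ \infty)$ | $1/8$ | $r$ |

Applying the delta method to the square root suggests interpolating between the two extreme rates by $\rho+r^2/m$. For $4/57<z<3/32$, that rate is unattainable by a polynomial factor.

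If instead $k=10$, the fourth-order exponent governs the rate at zero. The rate is then $n^{-4/29}$, slower than the classical $n^{-1/7}$.

## 6 Discussion

The loss at weak measured confounding depends on how confounding is quantified. MBK's effect differences bound is a Lipschitz function of finitely many adjusted mean differences. Each can be estimated at rate $\rho$ (Appendix C.3), so that bound has error $O(\rho)$ throughout $\mathcal H$. The outcome model prevents biases in different strata from cancelling, and (2) gives the statistical cost of this protection.

Our results concern rates, and we make no claim about efficient variances or practical constants. The upper bound needs known smoothness and an $s$-smooth covariate density. The lower bound applies to any larger model, but need not be sharp there, since rough densities change the rate in related problems (Aronow and Lopatto, 2026).

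# Supplementary Materials

Appendix A records properties of the rate. Appendices B and C prove Theorems 1 and 2, and Appendix D proves the corollaries.

## A Properties of the rate

For $m\ge r$, let $\Lambda=\Lambda(m)$ be the unique positive solution of
$$n^3(m\wedge\Lambda^{-s})^2=\Lambda^{4s+d+k}.\tag{3}$$
Explicitly, $\Lambda=n^{3/(6s+d+k)}\wedge(m^2n^3)^{1/(4s+d+k)}$.

**Lemma 1.** *For $m\ge r$:*

(a) $\kappa(m)=(m\wedge\Lambda^{-s})\Lambda^{-2s}=\Lambda^{(d+k)/2}n^{-3/2}$.

(b) $\Lambda^{-2s}\le r$, $\rho\le r$, *and* $r\le R_n(r)\le3r$.

(c) $R_n(m)$ *is non-increasing and* $mR_n(m)$ *is non-decreasing.*

*Proof.* Part (a) follows by substitution. Part (c) holds because $\kappa(m)$ is non-decreasing and $\kappa(m)/m$ is non-increasing.

For (b), multiply $r^{4s+k}\ge n^{-2s}$ by $r^{4s+d+k/2}\ge n^{-4s}$ and use $r\le1$. This gives $r^{8s+d+k}\ge n^{-6s}$. Hence the left side of (3) is at least the right side at the point $r^{-1/(2s)}$, so $\Lambda\ge r^{-1/(2s)}$. Comparing exponents gives $\rho\le r$. Finally, (a) gives $\kappa(r)\le r^2$. ∎

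## B Proofs for Section 3

### B.1 A percolation bound

Consider a finite graph whose vertices carry independent uniform signs. We name vertices by their signs and distinguish two of them, $\sigma_1$ and $\sigma_2$. Let $\chi_e$ be the product of the signs at the ends of edge $e$.

Let $P_0$ be a law of $Z$ with $X$ uniform. Given the signs, let $Z$ have density $1+\sum_e\chi_eg_e$ with respect to $P_0$, where the $g_e$ do not depend on the signs and
$$\mathbb E_0(g_e\mid X)=0,\qquad |g_e|\le\epsilon_e\,1(X\in\Omega_e),\qquad 0<\epsilon_e\le1/2.$$
Suppose that no point lies in more than two of the sets $\Omega_e$. Let $\mathbb Q_\pm$ be the mixture law of $n$ observations given $\sigma_1\sigma_2=\pm1$. Call $2n\epsilon_e^2\operatorname{vol}(\Omega_e)$ the *weight* of $e$.

**Lemma 2.** $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2$ *is at most the sum, over self-avoiding paths from $\sigma_1$ to $\sigma_2$, of the product of the edge weights.*

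*Proof.* Generate an observation as follows. Draw $X$. Select at most one edge, giving probability $1/2$ to each $e$ with $X\in\Omega_e$. If $e$ is selected, draw a sign $z$ with mean $2\epsilon_e\chi_e$, and then draw $(A,Y)$ with density $1+zg_e/\epsilon_e$ relative to $P_0(\cdot\mid X)$. Otherwise draw from $P_0(\cdot\mid X)$. This gives the required law.

Let $T=\sigma_1\sigma_2$. Since $\mathrm{TV}=\mathbb E|\mathbb E(T\mid\text{data})|$, Jensen's inequality gives $\mathrm{TV}^2\le I$, where
$$I=\mathbb E\{\mathbb E(T\mid\text{selected edges and their }z\text{'s})^2\}.$$

We now apply the comparison of Abbe and Boix-Adserà (2020, Theorem 3.6), including the short argument because edges may be selected repeatedly. Condition on the selected edges and on all observations except one sign $z$, whose mean is $\theta\chi_e$. Let $j$ and $c$ be the conditional values of $\mathbb E\chi_e$ and $\operatorname{cov}(\chi_e,T)$.

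Because $z$ is binary, observing it raises the expected squared posterior mean of $T$ by $\theta^2c^2/(1-\theta^2j^2)$. Revealing $\chi_e$ exactly with probability $\theta^2$ raises it by $\theta^2c^2/(1-j^2)$, which is no smaller. Both gains are zero if $|j|=1$. So replacing the noisy signs one at a time by such revelations does not decrease $I$.

After all replacements, each observation reveals at most one edge, and it reveals $e$ with probability $2\epsilon_e^2\operatorname{vol}(\Omega_e)$. If the revealed edges do not connect $\sigma_1$ to $\sigma_2$, flipping the component of $\sigma_1$ shows that $T$ has posterior mean zero. A union bound over paths, and over assignments of distinct observations to their edges, finishes the proof. ∎

### B.2 Proof of Theorem 1

For each term of $R_n(m)$ we construct a family in which $\mathcal U$ and $\mathcal L$ depend on the signs only through $\sigma_1\sigma_2$, and $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/4$. By Le Cam's two-point argument, the risk is then at least a constant times the gap between the two values.

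**Common form.** Let $S$ be a smallest member of $\mathcal S$. Write $x=(v,w)$, with $v=x_{-S}\in[0,1]^k$ and $w=x_S$. Every other $S'\in\mathcal S$ contains a coordinate of $v$.

Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $|\varphi|\le1$, $\varphi(1-z)=-\varphi(z)$, and $\varphi=1$ on $[1/4,3/8]$. For a cube $C$ of any dimension, let $\varphi_C$ be the product of copies of $\varphi$ rescaled to its sides. Let $C^\circ$ be the subcube corresponding to $[1/4,3/8]$, on which $\varphi_C=1$. Odd powers of $\varphi_C$ integrate to zero in each coordinate. Put
$$F_0=[\tfrac12,1]^k,\quad F_1=[0,\tfrac12]^k,\quad G_1=[0,\tfrac12]^{d-k},\quad G_2=[\tfrac12,1]^{d-k}.$$

Take $X$ uniform, $Y\in\{-1,1\}$, and
$$\pi_1=(1+t)/2,\qquad\mu_1=(1-t)h,\qquad\mu_0=\mu_1\,1(v\in F_0).$$
The functions $t$ and $h$ vanish wherever they are not specified below. The function $t$ will be a linear combination of $\varphi_C$ over $d$-dimensional cubes with disjoint interiors, and $t^2$ will not depend on the signs. Consequently $\|\pi_a\|_2$ does not depend on the signs, every reduced propensity score equals $1/2$, and
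$$\delta_{a,S'}=2(2a-1)\int t\mu_a\,dx_{S'}.\tag{4}$$
For $v\notin F_0$,
$$P(A=a,Y=y\mid x)=\tfrac14\{1+(2a-1)t+ay(1-t^2)h\}.\tag{5}$$

We will use one computation repeatedly. Suppose that a piece of $h$ equals $\theta\varphi_Q(v)\varphi_G(w)$, and that $t=\tau\varphi_G(w)$ on its support. By oddness, this piece contributes nothing to $\psi$, or to $\delta_{1,S'}$ for $S'\ne S$. By (4), its contribution to $\delta_{1,S}$ is
$$2\tau\theta\,\varphi_Q(v)\int\varphi_G^2.\tag{6}$$

**Baseline.** Let $\eta>0$ be a small constant. On $F_0\times G_1$, set $t=\eta\varphi_{F_0\times G_1}$ and $h=\theta\varphi_{F_0^\circ}\varphi_{G_1}$. By (6), we can choose $\theta$ proportional to $m/\eta$ so that $M_0=m$. All other perturbations have $v\in F_1$, so $M_1\ge m$ and $M(P)=m$.

**The terms $r^2$ and $\kappa$.** Let $b\ge16$ be a power of two. Divide $F_1^\circ=[1/8,3/16]^k$ into cubes $F$ of side $1/b$, each carrying a sign $\zeta_F$. Fill each slab $F_1\times G_i$, $i=1,2$, in one of two ways.

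*Direct, with amplitude $u_i\le b^{-s}$.* Set
$$t=\eta\varphi_{F_1\times G_i},\qquad h=\eta u_i\sigma_i\sum_F\zeta_F\varphi_{F^\circ}(v)\varphi_{G_i}(w).$$

*Hidden, with amplitude $u_i=b^{-2s}$.* Divide $F_1^\circ\times G_i$ into cubes $C=F\times G$ of side $1/b$, each carrying a sign $\xi_C$. On $C$, set
$$t=\eta b^{-s}\sigma_i\xi_C\varphi_C,\qquad h=\eta b^{-s}\zeta_F\xi_C\varphi_{F^\circ}(v)\varphi_G(w).$$

In either case, (6) gives
$$\delta_{1,S}=c_1\eta^2(\sigma_1u_1+\sigma_2u_2)\sum_F\zeta_F\varphi_{F^\circ}\quad\text{on }F_1.$$
Thus $\psi=0$ and
$$M_1^2=m^2+c_2\eta^4(u_1+\sigma_1\sigma_2u_2)^2,$$
where $c_1,c_2>0$ do not depend on $b$. Put $\bar m=m\vee r$. If $u_1,u_2\le\bar m$, the gaps in $M_1$, $\mathcal U$ and $\mathcal L$ are at least of order $\eta^4u_1u_2/\bar m$.

By (5), Lemma 2 applies, with $P_0$ obtained by deleting the terms that depend on the signs. The graph is as follows.

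- A direct slab joins $\sigma_i$ to each $\zeta_F$ by one edge, of weight $W_i\lesssim\eta^2nu_i^2b^{-k}$.
- A hidden slab joins them by at most $b^{d-k}$ two-edge paths $\sigma_i-\xi_C-\zeta_F$. Each edge has weight $O(\eta^2nb^{-2s-d})$, so these paths have total weight $W_i\lesssim\eta^4n^2b^{-4s-d-k}$.

Every self-avoiding path from $\sigma_1$ to $\sigma_2$ visits exactly one $\zeta_F$. Hence $\mathrm{TV}^2\le b^kW_1W_2$. In each row below, let $b$ be the least power of two that is at least 16 times the listed scale.

| Slabs | Scale | $u_1$ | $u_2$ | Order of the bound on $\mathrm{TV}^2$ |
|---|---|---|---|---|
| direct, direct | $n^{2/(4s+k)}$ | $b^{-s}$ | $b^{-s}$ | $\eta^4n^2b^{-4s-k}$ |
| direct, hidden | $\Lambda(\bar m)$ | $\bar m\wedge b^{-s}$ | $b^{-2s}$ | $\eta^6n^3u_1^2b^{-4s-d-k}$ |
| hidden, hidden | $n^{4/(8s+2d+k)}$ | $b^{-2s}$ | $b^{-2s}$ | $\eta^8n^4b^{-8s-2d-k}$ |

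Each entry in the last column is $O(\eta^4)$, using (3) in the middle row. All amplitudes are at most $\bar m$, using Lemma 1(b) in the middle row. One of the outer rows has $u_1u_2\asymp r^2$. The middle row has $u_1u_2\asymp\kappa(\bar m)$, by Lemma 1(a).

**The term $\rho$.** Keep the baseline and perturb only $K=F_1\times G_1$, in one of two ways.

First, take $t=\eta\varphi_K$ and $h=\eta n^{-1/2}\sigma_1\sigma_2\varphi_K$. The graph is a single edge of weight $O(\eta^2)$.

Second, divide $K$ into cubes $C$ of side $1/b$, with $b\asymp n^{2/(4s+d)}$ a power of two. On $C$, take $t=\eta b^{-s}\sigma_1\xi_C\varphi_C$ and $h=\eta b^{-s}\sigma_2\xi_C\varphi_C$. The path sum is $O\{b^d(\eta^2nb^{-2s-d})^2\}=O(\eta^4)$.

In both cases, the contribution of $K$ to $\delta_{1,S'}$ is $2\int th\,1_K\,dx_{S'}$, which is $\sigma_1\sigma_2$ times a fixed function. The baseline contribution has disjoint support when $S'=S$, and vanishes otherwise. So $M_1$ does not depend on the signs. Meanwhile $\psi=-\int_Kth$ has a gap of order $\eta^2n^{-1/2}$ in the first case and $\eta^2n^{-4s/(4s+d)}$ in the second.

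**Membership in $\mathcal H$.** A sum of disjoint smooth bumps of width of order $1/b$ and height at most $\eta b^{-s}$ has $s$-Hölder norm $O(\eta)$. Hölder norms are submultiplicative up to a constant. Choose $\eta$ small, and then $m_0$ so that the baseline has $\theta\le\eta$. All the laws above then belong to $\mathcal H$, and all total variation distances are at most $1/4$. The largest of the five gaps is at least a constant times $R_n(m)$. ∎

## C Proof of Theorem 2

We may assume that $n$ exceeds a constant. We split the data into a bounded number of folds, each of size of order $n$.

Resolutions $b$ and $L$ range over powers of two. Let $b_0$ and $L_*$ be the least resolutions that are at least $n^{1/d}$ and $n^{2/(4s+k)}$, respectively. Write $[x]$ for the least resolution that is at least $x\vee b_0$. Put
$$b_*=n^{2/(4s+d)},\qquad\nu(b)=b^{d/2}/n,\qquad\beta(L,b)=\{(L\vee b)\,b\}^{-s}.$$
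Then $[b_*]\le b_0^2$, $\nu(b_0)\asymp n^{-1/2}$, and $\nu([b_*])+[b_*]^{-2s}\lesssim\rho$.

### C.1 Estimating a partially integrated function

Fix a non-empty $S\subseteq[d]$ and write $v=x_{-S}$. Define functions on $[0,1]^d$ by
$$p_a=f\pi_a,\qquad\bar p_a=\int p_a\,dx_S,\qquad y_a=f\pi_a\mu_a.$$
Each of these functions $u$ has bounded $s$-Hölder norm. For each, an observation also supplies a pair $(\tilde X,\omega)$ such that $|\omega|\le1$, $\tilde X$ has bounded density, and $\mathbb E\{\omega g(\tilde X)\}=\int ug$ for all $g\in L_2$. For $p_a$ and $y_a$, take $\tilde X=X$, with $\omega=1(A=a)$ and $\omega=1(A=a)Y$ respectively. For $\bar p_a$, use the pair for $p_a$ with $X_S$ replaced by an independent uniform vector.

Let $p=(p_0,p_1,\bar p_0,\bar p_1)$, which takes values in $[\varepsilon^2,H]^4$. We consider functions
$$\delta(v)=\int y\,\Phi(p)\,dx_S,\tag{7}$$
where $y\in\{y_0,y_1,p_0,p_1\}$ and $\Phi$ is a fixed smooth function on $(0,\infty)^4$. The choice
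$$y=y_a,\qquad\Phi(p)=\sqrt{\bar p_0+\bar p_1}\,\Big(\frac1{\bar p_a}-\frac{p_{1-a}}{p_a\,\bar p_{1-a}}\Big)\tag{8}$$
gives $\|\delta\|=\|\delta_{a,S}\|_2$.

Let $\mathcal V_L$ be the space of functions of $v$ that are polynomials of degree at most $D$ on each dyadic cube of side $1/L$. The constant $D\ge\lfloor s\rfloor$ is chosen in the next proof. Put $\mathcal W_1=\mathcal V_1$, $\mathcal W_L=\mathcal V_L\ominus\mathcal V_{L/2}$, and $\mathcal V=\mathcal V_{L_*}$. A subscript $L$ denotes projection onto $\mathcal W_L$, and $\delta^*$ is the projection of $\delta$ onto $\mathcal V$. Since $\delta$ has bounded $s$-Hölder norm,
$$\|\delta_L\|\lesssim L^{-s},\qquad\|\delta-\delta^*\|\lesssim L_*^{-s}\le r.\tag{9}$$

**Lemma 3.** *There is an event of probability $1-O(1/n)$, determined by a pilot fold, on which the following holds conditionally on that fold. For each resolution $b\in[b_0,b_0^2]$, there is an estimator $\hat\delta_b\in\mathcal V$ whose bias $e_b=\mathbb E\hat\delta_b-\delta^*$ and variance satisfy*
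$$\|e_b\|\lesssim b^{-2s},\qquad\|e_{b,L}\|\lesssim\beta(L,b),\qquad\operatorname{Var}\langle\hat\delta_b,g\rangle\lesssim\nu(b)^2\|g\|^2$$
*for all $L\le L_*$ and $g\in\mathcal V$.*

*Proof.* **Reduction to products.** On the pilot fold, estimate $p$ by dyadic histograms with of order $n^{1/4}$ cells, clipped to $[\varepsilon^2,H]$. By Hoeffding's inequality, with probability $1-O(1/n)$ every cell mass is estimated within $n^{-3/8}$. The sup-norm error is then $O(n^{-1/8}+n^{-(s\wedge1)/(4d)})$.

Expand $\Phi$ about this pilot to a fixed order $q$, large enough that the remainder is $O(n^{-4s})$. The remainder is negligible, because $\beta(L,b)\gtrsim n^{-4s}$ in our range. Up to this remainder, $y\Phi(p)$ is a sum of boundedly many products
$$\theta\,u_0u_1\cdots u_j,\qquad j\le q.$$
Here $u_0=y$, the other $u_i$ are coordinates of $p$, and $\theta$ is a known bounded function that is constant on dyadic cubes of side $1/b_0$. Take $D=(q+1)\lfloor s\rfloor$. It suffices to treat one product, using a separate fold for each factor.

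**Truncation.** Let $\Pi_b$ be the orthogonal projection onto polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $1/b$ in $[0,1]^d$. Its kernel is $O(b^d)$ and vanishes unless both arguments lie in the same cube. Also $\|u_i-\Pi_bu_i\|_\infty\lesssim b^{-s}$.

Put $b_1=[\sqrt{b_0b}\,]$. Then $b_0\le b_1\le b$, $b_0\ge b^{1/2}$ and $b_1\ge b^{3/4}$. Define the orthogonal projections
$$\Delta_0=\Pi_{b_0},\quad\Delta_1=\Pi_{b_1}-\Pi_{b_0},\quad\Delta_2=\Pi_b-\Pi_{b_1},\quad\Delta_3=I-\Pi_b.$$
They satisfy
$$\|\Delta_\ell u_i\|_\infty\lesssim b^{-sz_\ell},\qquad(z_0,z_1,z_2,z_3)=(0,\tfrac12,\tfrac34,1).$$
Expand the product into terms $\theta\prod_i\Delta_{\ell_i}u_i$. In each term, choose an index $*$ with the largest label $\ell_i$. Keep the term if $\sum_{i\ne*}\ell_i\le2$.

**Bias.** The labels of a discarded term, in decreasing order, dominate one of $(3,3)$, $(2,2,1)$ and $(1,1,1,1)$. In each case $\sum_iz_{\ell_i}\ge2$, so the term is $O(b^{-2s})$ in sup norm. Kept terms are estimated without bias below. This proves the first bound, and the second when $L\le b$.

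For $L\ge2b$, replace each factor $\Delta_3u_i$ of a discarded term by $(\Pi_{L/2}-\Pi_b)u_i$, which is also $O(b^{-s})$. Each replacement changes the term by $O(L^{-s}b^{-s})$, because the $z$-values of the other factors sum to at least one. The resulting term is a polynomial of degree at most $D$ on each dyadic cube of side $2/L$. Its integral over $x_S$ lies in $\mathcal V_{L/2}$, and so is orthogonal to $\mathcal W_L$. This proves the second bound.

**Variance.** In a kept term, $\ell_i\le2$ for $i\ne*$. Estimate $\Delta_{\ell_i}u_i(x)$ on fold $i$ by
$$\hat u_i(x)=\mathbb P_n\{\omega\,\Delta_{\ell_i}(x,\tilde X)\},$$
where $\Delta_\ell(\cdot,\cdot)$ is the kernel of $\Delta_\ell$. This estimator is unbiased. The kernel bounds, together with $b_0^d\asymp n$ and $b_1^d/n\asymp(b^d/n)^{1/2}$, give
$$\sup_x\mathbb E\,\hat u_i(x)^2\lesssim(b^d/n)^{\ell_i/2}.$$
By independence, every subproduct of the $\hat u_i$, $i\ne*$, has pointwise second moment $O(b^d/n)$.

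Let $\hat\Psi=\theta\prod_{i\ne*}\hat u_i$. On fold $*$, form
$$\mathbb P_n\big[\omega\,\{\Delta_{\ell_*}(g\hat\Psi)\}(\tilde X)\big].$$
This statistic is linear in $g$. By self-adjointness, it is unbiased for $\int g\theta\prod_i\Delta_{\ell_i}u_i$. Its expected variance given the other folds is $O(\mathbb E\|g\hat\Psi\|^2/n)=O\{\nu(b)^2\|g\|^2\}$.

Its mean given the other folds is $\int g\hat\Psi\,\Delta_{\ell_*}u_*$. As a function of fold $i\ne*$, this is the sample average of $\omega\,(\Delta_{\ell_i}g_i)(\tilde X)$, where
$$g_i=g\,\theta\,(\Delta_{\ell_*}u_*)\prod_{l\ne i,*}\hat u_l.$$
By the Efron–Stein inequality over folds, its variance is $O(\sum_i\mathbb E\|g_i\|^2/n)=O\{\nu(b)^2\|g\|^2\}$.

Sum these statistics over all kept terms of all products. Let $\hat\delta_b\in\mathcal V$ represent the resulting linear functional of $g$. ∎

### C.2 Estimating its squared norm

**Lemma 4.** *Let $S\in\mathcal S$, and condition on the pilot fold, on the event of Lemma 3. For every tuning value $m\in[r,2]$, there is a statistic $T_m$ with*
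$$\mathbb E\big|T_m-\|\delta\|^2\big|\lesssim\mathcal E:=\tilde m\,R_n(m),\qquad\text{where }\tilde m=m\vee\|\delta\|.$$

*Proof.* Note that $\dim\mathcal W_L\lesssim L^k$ and $\mathcal E\ge\tilde m\rho+r^2+(\tilde m/m)\kappa(m)$.

**Step 1: the finest resolution at each level.** Put $\lambda=\Lambda(m)\wedge b_*$. By Lemma 1 and $b_*^{-2s}\le\rho$,
$$\lambda^{-2s}\le r,\qquad(\tilde m\wedge\lambda^{-s})\lambda^{-2s}\le\mathcal E,\qquad\lambda^{(d+k)/2}n^{-3/2}\le\kappa(m).\tag{10}$$

Fix $\gamma\in(k/d,1)$ with $\gamma(d/2+s)\ge s$. Define a second exponent $\gamma'$ as follows. If $\Lambda<b_*$ and $\Lambda^{-s}<m$, then $\Lambda=n^{3/(6s+d+k)}<b_*$, which forces $k>d/2$. In that case let $\gamma'$ be the midpoint of $(1/2,k/d)$. Otherwise let $\gamma'=0$. For $L\le L_*$, set
$$B_L=\begin{cases}[\,\lambda(\lambda/L)^\gamma\,],&L\ge\lambda,\\ [\,b_*\wedge\lambda(\lambda/L)^{\gamma'}\,],&L<\lambda,\end{cases}\qquad\quad e=\sum_Le_{B_L,L}.$$
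We claim that

- (i) $\|e\|\lesssim r$;
- (ii) $|\langle\delta,e\rangle|\lesssim\mathcal E$;
- (iii) $\sum_LL^{k/2}\nu(b_0)\nu(B_L)\lesssim\mathcal E$;
- (iv) $\nu(b)\lesssim\beta(L,b)$ whenever $b_0<b\le B_L$.

For (i) and (ii), first consider $L\ge\lambda$. Then
$$\|e_{B_L,L}\|\lesssim(LB_L)^{-s}\le\lambda^{-2s}(\lambda/L)^{s(1-\gamma)},$$
which sums to $O(\lambda^{-2s})$. Also $\|\delta_L\|\lesssim\tilde m\wedge\lambda^{-s}$. By (10), these levels satisfy both claims.

Now consider $L<\lambda$, where $B_L\ge\lambda$. The levels sharing a value $B_L=B$ together contribute a projection of $e_B$, of norm $O(B^{-2s})$. Summing over $B$ gives $O(\lambda^{-2s})$, which completes (i).

If $\gamma'=0$, these levels contribute $O(\tilde m\lambda^{-2s})$ to (ii). This is $O(\mathcal E)$, because either $\lambda=b_*$, or $\lambda=\Lambda$ and $m\le\Lambda^{-s}$. If $\gamma'>1/2$, the levels with $B_L=[b_*]$ contribute $O(\tilde m\rho)$. By (9), the others contribute at most a constant times
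$$\lambda^{-3s}\sum_{L<\lambda}(L/\lambda)^{s(2\gamma'-1)}\lesssim\Lambda^{-3s}=\kappa(m).$$
This completes (ii).

In (iii), the levels with $B_L=b_0$ contribute $O(L_*^{k/2}/n)=O(r^2)$. Any other level contributes at most a constant times
$$n^{-3/2}\lambda^{(d+k)/2}\times\begin{cases}(L/\lambda)^{(k-\gamma d)/2},&L\ge\lambda,\\(L/\lambda)^{(k-\gamma'd)/2},&L<\lambda.\end{cases}$$
Both geometric series are bounded because $\gamma'<k/d<\gamma$. Now apply (10).

For (iv), the ratio $\nu(b)/\beta(L,b)$ equals $n^{-1}b^{d/2+s}(L\vee b)^s$, and $b\le2b_*$. Since $b_*^{d/2+2s}=n$, the ratio is bounded when $L\le2b_*$. Otherwise $L>b\vee\lambda$, and the ratio is at most a constant times $n^{-1}\lambda^{d/2+2s}(L/\lambda)^{s-\gamma(d/2+s)}\le1$.

**Step 2: a summation bound.** Define
$$\mathsf B(L,b,b')=\beta(L,b)\beta(L,b'),\qquad\mathsf N(L,b,b')=L^{k/2}\nu(b)\nu(b').$$
We claim that, summing over all resolutions,
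$$\sum_{L,b,b'}\mathsf B\wedge\mathsf N\lesssim r^2.\tag{11}$$
Put $\bar b=n^{4/(8s+2d+k)}$ and write $(L,b,b')=\bar b\,(2^\ell,2^x,2^{x'})$. Then $\mathsf B=\bar b^{-4s}2^{-sU}$ and $\mathsf N=\bar b^{-4s}2^V$, where
$$U=(\ell\vee x)+(\ell\vee x')+x+x',\qquad4V=k(2\ell+x+x')+(2d-k)(x+x').$$
Both $2\ell+x+x'$ and $2(x+x')$ are at most $U$. So $U\le0\le V$ forces $\ell=0$ and $x'=-x$. In that case $U=|x|$, so $x=0$.

Thus $\min(-sU,V)$ is negative away from the origin. It is continuous and positively homogeneous, so it is at most $-c(|\ell|+|x|+|x'|)$ for some $c>0$. Summing over a translate of $\mathbb Z^3$ and using $\bar b^{-4s}\le r^2$ proves (11).

**Step 3: the statistic.** Let $D_{b_0}=\hat\delta_{b_0}$, and $D_b=\hat\delta_b-\hat\delta_{b/2}$ for $b>b_0$. Let $D'_b$ be copies computed on separate folds with the same pilot. By Lemma 3,
$$\operatorname{Var}\langle D_b,g\rangle\lesssim\nu(b)^2\|g\|^2,\qquad\|\mathbb ED_{b,L}\|\lesssim\beta(L,b)\quad\text{if }b>b_0.$$
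Among triples with $L\le L_*$ and $b_0\le b,b'\le B_L$, keep those with $b\wedge b'=b_0$ or $\mathsf N\le\mathsf B$. Define
$$T_m=\sum_{\text{kept}}\langle D_{b,L},D'_{b',L}\rangle.$$

*Bias.* If every triple were kept, the mean would be $\|\delta^*+e\|^2$. By (9), (i) and (ii), this is within $O(\mathcal E)$ of $\|\delta\|^2$. A discarded triple has mean $O(\mathsf B)$, and $\mathsf B<\mathsf N$. By (11), these means total $O(r^2)$.

*Quadratic fluctuation.* Write $\tilde D=D-\mathbb ED$. By independence, the second moment of $\langle\tilde D_{b,L},\tilde D'_{b',L}\rangle$ is the trace of the product of the two covariance operators on $\mathcal W_L$. This trace is $O(\mathsf N^2)$. By (iii) and (11), the sum of $\mathsf N$ over kept triples is $O(\mathcal E)$.

*Linear fluctuation.* The ratio $\mathsf N/\mathsf B$ increases with $b'$. So for fixed $(L,b)$, the kept values of $b'$ form a range $b_0\le b'\le b^+(L,b)$. By symmetry and telescoping, it remains to bound
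$$\sum_L\ \sum_{b_0\le b\le B_L}\big\langle\tilde D_{b,L},\ \delta_L+e_{b^+,L}\big\rangle.$$

Fix $b$. Collect the terms involving $\delta_L$, together with those involving $e_{b^+,L}$ for which $b^+=B_L$. Their sum is the inner product of $\tilde D_b$ with a fixed vector of norm at most $\|\delta\|+\|e\|\lesssim\tilde m$. Its standard deviation is therefore $O\{\tilde m\nu(b)\}$. Summing over $b\le[b_*]$ gives $O(\tilde m\rho)$.

In each remaining term, $b>b_0$ and the triple $(L,b,2b^+)$ is discarded. By (iv), the standard deviation of the term is at most a constant times
$$\nu(b)\beta(L,b^+)\lesssim\mathsf B(L,b,2b^+)=(\mathsf B\wedge\mathsf N)(L,b,2b^+).$$
These triples are distinct, so (11) bounds the total by $O(r^2)$. ∎

### C.3 Conclusion of the proof

Apply Lemma 3 with $g=1$ and $b=[b_*]$. On the pilot event, this estimates any integral $\int y\Phi(p)$ with expected error $O(\rho)$. It covers
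$$\mathbb E\mu_a(X)=\int y_a\frac{p_0+p_1}{p_a},\qquad\|\pi_a\|_2^2=\int p_a\frac{p_a}{p_0+p_1},\qquad\mathbb E\mu_a(X_{-S})=\int y_a\frac{\bar p_0+\bar p_1}{\bar p_a}.$$
We clip the estimates of these quantities, and of $M_a^2\in[0,4]$, to their known ranges. Failure of a pilot event then adds only $O(1/n)$ to each risk. Since $\|\pi_a\|_2\ge\varepsilon$, both $\psi$ and $\|\pi_a\|_2$ are estimated at rate $\rho$.

Let $T_{a,m}$ be the clipped average, over $S\in\mathcal S$, of the statistics of Lemma 4 for the functions (8). Since $\|\delta_{a,S}\|_2\lesssim M_a$,
$$\mathbb E|T_{a,m}-M_a^2|\lesssim(m\vee M_a)R_n(m).\tag{12}$$
We also use the elementary inequality
$$|\sqrt T-M_a|\le\min\big\{|T-M_a^2|/M_a,\ |T-M_a^2|^{1/2}\big\},\qquad T\ge0.\tag{13}$$

On half of the data, compute $\hat m_a=r\vee\sqrt{T_{a,r}}$. Put $m_a=r\vee M_a$ and
$$J_a=1+|\hat m_a-m_a|/r.$$
Apply (12) with $m=r$, then the first bound in (13) if $M_a\ge r$ and the second otherwise. By Lemma 1(b), this gives $\mathbb EJ_a\lesssim1$.

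Both $\hat m_a/m_a$ and $m_a/\hat m_a$ are at most $J_a$. Considering the cases $\hat m_a\ge m_a$ and $\hat m_a<m_a$ separately, Lemma 1(c) gives
$$(\hat m_a\vee M_a)R_n(\hat m_a)\le J_a\,m_aR_n(m_a).$$

On the other half of the data, compute $\hat M_a=\sqrt{T_{a,\hat m_a}}$. Conditioning on $\hat m_a$ in (12) yields
$$\mathbb E|\hat M_a^2-M_a^2|\lesssim m_aR_n(m_a).$$
By (13) and Lemma 1(b,c), $\mathbb E|\hat M_a-M_a|\lesssim R_n(M_a)\le R_n\{M(P)\}$. Substituting the estimates of $\psi$, $\|\pi_a\|_2$ and $M_a$ into (1) proves the theorem. ∎

## D Proofs of the corollaries

**Corollary 1.** The first assertion follows from Theorems 1 and 2 and Lemma 1(c). For part 1, $k<d$ implies that both $r^2$ and $n^{-9s/(6s+d+k)}$ are at most $n^{-4s/(4s+d)}$. Part 2 follows from Lemma 1(b) and $k\ge1$.

For part 3, the term $\rho$ makes $s\ge d/4$ necessary. Assume that this holds, so that $r=n^{-2s/(4s+k)}$. If $\Lambda\ge n^{1/d}$, Lemma 1(a) gives
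$$\kappa(m)\le m\Lambda^{-2s}\le mn^{-1/2}.$$
Otherwise it gives $\kappa(m)\le\Lambda^{k/2}/n\le r^2$, because $\Lambda\le n^{3/(6s+d+k)}\le n^{2/(4s+k)}$. Hence
$$R_n(m)\asymp n^{-1/2}+\frac{r^2}{m\vee r}.$$
Since $\sqrt n\,r\to\infty$, this is $O(n^{-1/2})$ exactly when $m_n$ is eventually at least a constant times $\sqrt n\,r^2=n^{-(4s-k)/(8s+2k)}$. ∎

**Corollary 2.** Let $\hat m=\hat m_0\wedge\hat m_1$ and $J=J_0+J_1$. The ratio of $\hat m$ to $r\vee M(P)$ lies in $[1/J,J]$. By Lemma 1(c), so does the ratio of $R_n(\hat m)$ to $R_n\{M(P)\}$. Set
$$LB=\widehat{\mathcal L}-C_\alpha R_n(\hat m),\qquad UB=\widehat{\mathcal U}+C_\alpha R_n(\hat m).$$
Apply Markov's inequality to $J$ and to the error in Theorem 2, each at level $\alpha/2$. This gives coverage for a sufficiently large constant $C_\alpha$. The expectation bound follows from Theorem 2 and $\mathbb EJ\lesssim1$.

For the converse, Appendix B.2 gives two mixtures over $\mathcal H(m)$ at total variation distance at most $1/4$. On them, $\mathcal U$ takes constant values $\mathcal U_+>\mathcal U_-$, with $\mathcal U_+-\mathcal U_-\gtrsim R_n(m)$. By coverage, the event $\{UB\ge\mathcal U_+\}$ has probability at least $1-\alpha$ under the first mixture, and hence at least $1/2$ under the second. The expected excess under the second mixture is therefore at least $(\mathcal U_+-\mathcal U_-)/2$. ∎
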